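# A short proof that MIR based inequalities dominate interpolated MIR facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash and Günlük proved that, for two families of facets of the master cyclic group polyhedron $P(n,r)$, the cut obtained by interpolation is dominated by a mixed-integer rounding (MIR) based cut built for the actual right-hand side $b$. We derive both results from a single comparison. MIR and two-step MIR functions are upper envelopes of triangular "tents", and dominance reduces to the fact that steeper tents over the same bases are higher. The proof covers $t$-scaled MIR facets when $t$ divides $n$ and $nb$ is not an integer. It also covers unscaled two-step MIR facets with parameter $\Delta$ when the fractional part of $b$ exceeds $(\lceil r/\Delta\rceil-1)\Delta/n$ and differs from $r/n$. The original theorem on two-step MIR facets required $\lceil r/\Delta\rceil=2$ and an additional upper bound on that fractional part.

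## 1 Introduction

For integers $0<r<n$, Gomory [4] introduced the master cyclic group polyhedron

$$P(n,r)=\operatorname{conv}\Big\{w\in Z_+^{n-1} : \sum_{i=1}^{n-1} i\,w_i\equiv r \pmod n\Big\}.$$

Gomory and Johnson [5] showed that interpolating the coefficients of a non-trivial facet of $P(n,r)$ produces a function $h$ for which

$$\sum_{j\in J}\frac{h(a_j)}{h(b)}\,x_j\ge 1 \tag{1}$$

is valid for any set of the form

$$Y=\Big\{(x,y)\in Z_+^{|J|}\times Z : \sum_{j\in J}a_jx_j+y=b\Big\},$$

provided $h(b)>0$. Gomory, Johnson and Evans [6] suggested generating cuts in this way from well-chosen facets with small $n$.

The main result of Dash and Günlük [3] is that, in two important cases, (1) is weaker than an MIR based inequality written directly for $Y$. Let $\hat b=b-\lfloor b\rfloor$. The cases are as follows.

- [3, Theorem 15]: $h$ comes from a $t$-scaled MIR facet, $t$ divides $n$, and $nb\notin Z$.
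- [3, Theorem 16]: $h$ comes from a 1-scaled two-step MIR facet with parameter $r/2<\Delta<\min\{r,n/2\}$, and $\Delta/n<\hat b<2r/n$ with $\hat b\ne r/n$.

These theorems have separate proofs in [3], and we know of no other proofs. For the second, the dominating function is constructed in one way when $\hat b>r/n$ and in another when $\hat b<r/n$. Each time, its parameter is checked for validity and the two functions are compared at six possible breakpoints.

We obtain both theorems from one construction and one termwise inequality. We write the function being interpolated as a maximum of tents. In this form, changing the right-hand side and dividing by $h(b)$ both leave the bases of the tents fixed and alter only their two slopes. It then suffices to compare slopes. The hypothesis $\hat b<2r/n$ is not needed, and any number of tents can be handled at no extra cost.

Two ingredients have precedents. When there are two tents, our parameter $\delta$ is the auxiliary quantity $\delta'$ in Case 2 of the proof of [3, Theorem 16], and in that case we arrive at the same dominating function. What we add is the interpretation of $\delta$ as the endpoint of a tent's base, which removes the case distinction and the comparison at breakpoints. Also, our envelope is an upside-down counterpart of the two-slope fill-in of Gomory and Johnson [5], which is a lower envelope of V-shaped functions (see [1, Section 2.5]).

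The remainder of this section fixes the definitions. Section 2 establishes the description by tents, and Section 3.1 deduces the dominance theorems. These proofs use nothing beyond the definitions. For completeness, Section 3.2 treats the probabilistic comparison in [3, Theorem 14].

### 1.1 MIR based functions

All functions below have period 1, and a right-hand side appearing as a superscript is read modulo 1. For $0<c<1$, the *MIR function* is

$$f^c(v)=\min\Big\{\frac vc,\ \frac{1-v}{1-c}\Big\},\qquad 0\le v\le 1 .$$

The following generalization is due to Dash and Günlük [2].

**Definition 1** *A pair $(c,\alpha)$ is* admissible of order $\tau$*, where $\tau$ is a positive integer, if*

$$c=(\tau-1)\alpha+\rho\quad\text{with}\quad 0<\rho<\alpha\le 1/\tau .$$

*In that case $\tau=\lceil c/\alpha\rceil$. Cut $[0,1]$ at $\alpha,2\alpha,\dots,(\tau-1)\alpha$ into $\tau$ closed intervals, called* teeth *and numbered $k=0,\dots,\tau-1$. On tooth $k$, let*

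$$g^{c,\alpha}(v)=\begin{cases}\dfrac{v(1-\rho\tau)-k(\alpha-\rho)}{\rho\tau(1-c)} & \text{if } v\le k\alpha+\rho \quad\text{(rising piece)},\\[2.5ex] \dfrac{k+1-\tau v}{\tau(1-c)} & \text{if } v\ge k\alpha+\rho\quad\text{(falling piece)}.\end{cases} \tag{2}$$

The first expression equals $(k-\tau v)/(\tau(1-c))$ at $v=k\alpha$, and it equals the second expression at $v=k\alpha+\rho$. Hence $g^{c,\alpha}$ is continuous.

For $\tau\ge2$ this is exactly the *two-step MIR function* of [3, Definition 2]. We also allow $\tau=1$, where $\rho=c$ and $g^{c,\alpha}=f^c$. Whenever $(\hat b,\alpha)$ is admissible, $\sum_j g^{b,\alpha}(a_j)x_j\ge1$ is valid for $Y$. So is the $t$-scaled MIR inequality $\sum_j f^{tb}(ta_j)x_j\ge 1$, for integers $t$ with $tb\notin Z$ (see [2]).

### 1.2 Template functions

The *template function* of a facet $\sum_i\eta_iw_i\ge1$ of $P(n,r)$ is the function $h$ that has $h(0)=0$ and $h(i/n)=\eta_i$, and is linear between consecutive multiples of $1/n$. We are concerned with two kinds of facets.

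- The *$t$-scaled MIR facet* has $\eta_i=f^{tr/n}(ti/n)$, where $t$ is an integer and $tr/n\notin Z$.
- The *1-scaled two-step MIR facet* with integer parameter $\Delta$ has $\eta_i=g^{r/n,\Delta/n}(i/n)$, where $(r/n,\Delta/n)$ is admissible of order at least 2.

We compare functions as in [3, Definition 7]. Throughout, $\mathcal X$ is uniformly distributed on $[0,1]$.

**Definition 2** *A function $h_1$* dominates *$h_2$ if $h_1\le h_2$ on $[0,1]$, with strict inequality on some non-empty open interval. It dominates $h_2$* in a probabilistic sense *if $\mathcal P(h_1(\mathcal X)<h_2(\mathcal X))>\mathcal P(h_1(\mathcal X)>h_2(\mathcal X))$.*

## 2 MIR based functions as envelopes of tents

Fix an integer $\tau\ge1$ and a number $\delta\in(0,1/\tau]$, and put $d=(\tau-1)\delta$. For $d<c<1$ and $v\in[0,1]$, define

$$T_{c,k}(v)=\min\Big\{\frac{v-k\delta}{c-d},\ \frac{(k+1)/\tau-v}{1-c}\Big\},\qquad G_c(v)=\max_{0\le k<\tau}T_{c,k}(v). \tag{3}$$

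We call $T_{c,k}$ a *tent*. Both numerators are non-negative on its *base* $[k\delta,(k+1)/\tau]$, and the base does not depend on $c$.

**Lemma 3** *Each $G_c$ equals $g^{c,\alpha}$ for some admissible pair $(c,\alpha)$ of order $\tau$, and every admissible pair of order $\tau$ arises from some $\delta$. Moreover, tooth $k$ lies in the base of $T_{c,k}$, and $G_c=T_{c,k}$ on that tooth.*

**Proof.** The substitution

$$\rho=\theta/\tau,\qquad \alpha=\theta/\tau+(1-\theta)\delta \tag{4}$$

is a bijection from the pairs $(\theta,\delta)\in(0,1)\times(0,1/\tau]$ to the pairs $(\rho,\alpha)$ with $0<\rho<\alpha\le1/\tau$. It gives $c=\theta+(1-\theta)d$, so for fixed $\delta$ the number $c$ takes every value in $(d,1)$. It also gives $\delta\le\alpha\le1/\tau$, so tooth $k$ lies in $[k\delta,(k+1)/\tau]$.

Since $\rho\tau=\theta$, $\ \alpha-\rho=(1-\theta)\delta$ and $\theta(1-c)=(1-\theta)(c-d)$, the two expressions in (2) are the two fractions in (3). Thus $g^{c,\alpha}=T_{c,k}$ on tooth $k$. Finally, $g^{c,\alpha}$ is continuous and has no slopes other than the two slopes of $T_{c,k}$. It therefore cannot descend faster than $T_{c,k}$ as we move away from their common peak at $k\alpha+\rho$. Hence $g^{c,\alpha}\ge T_{c,k}$ on $[0,1]$ for every $k$, and $g^{c,\alpha}=G_c$. ∎

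## 3 Comparing templates with MIR based functions

### 3.1 Pointwise dominance

To dominate $G_c/G_c(b)$, we keep the bases and replace $c$ by $b$.

**Theorem 4** *Let $h=g^{c,\alpha}$, where $(c,\alpha)$ is admissible of order $\tau\ge1$. Suppose that $(\tau-1)\alpha<b<1$ and $b\neq c$. Then there is an admissible pair $(b,\alpha^*)$ of order $\tau$ such that*

$$g^{b,\alpha^*}\le h/h(b).$$

*The inequality is strict in the interior of every rising piece of $g^{b,\alpha^*}$ if $b>c$, and in the interior of every falling piece if $b<c$.*

**Proof.** Choose $\delta$ so that $h=G_c$. As $b$ is interior to the last tooth of $h$, it lies in $(d,1)$. So $G_b$, formed with the same $\delta$, is a function $g^{b,\alpha^*}$ of order $\tau$. Also,

$$\lambda:=h(b)=T_{c,\tau-1}(b)=\min\Big\{\frac{b-d}{c-d},\ \frac{1-b}{1-c}\Big\}\in(0,1).$$

Therefore $\lambda(c-d)\le b-d$ and $\lambda(1-c)\le 1-b$. For $v$ in tooth $k$ of $G_b$, both numerators below are non-negative, and so

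$$\frac{h(v)}{\lambda}\ \ge\ \min\Big\{\frac{v-k\delta}{\lambda(c-d)},\ \frac{(k+1)/\tau-v}{\lambda(1-c)}\Big\}\ \ge\ \min\Big\{\frac{v-k\delta}{b-d},\ \frac{(k+1)/\tau-v}{1-b}\Big\}\ =\ G_b(v). \tag{5}$$

If $b>c$, then $\lambda(c-d)<b-d$. Inside a rising piece of $G_b$, the first fraction in the right-hand minimum is positive and smaller than the second. Both fractions in the left-hand minimum then exceed $G_b(v)$. For $b<c$, exchange the roles of the two fractions. ∎

The two theorems of Dash and Günlük follow, because in their setting interpolation reproduces the underlying function. The first is [3, Theorem 15].

**Corollary 5** *Let $t$ divide $n$, and let $h$ be the template function of the $t$-scaled MIR facet of $P(n,r)$. Suppose that $nb\notin Z$, and let $\beta$ be the fractional part of $tb$. Then $f^{tb}(tv)$ dominates $h(v)/h(b)$, and*

$$\mathcal P\big(f^{tb}(t\mathcal X)<h(\mathcal X)/h(b)\big)\ge\min\{\beta,1-\beta\}.$$

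**Proof.** Let $c$ be the fractional part of $tr/n$. The breakpoints of $f^c(tv)$ are the points $j/t$ and $r/n+j/t$ with $j\in Z$. They are multiples of $1/n$, so $h(v)=f^c(tv)$. Since $b$ is not one of these points, $\beta\notin\{0,c\}$.

Theorem 4 with $\tau=1$ gives $f^\beta\le f^c/f^c(\beta)$, strictly on $(0,\beta)$ or on $(\beta,1)$. Evaluate this inequality at $tv$, and note that $t\mathcal X$ is uniform modulo 1. ∎

**Corollary 6** *Let $h$ be the template function of the 1-scaled two-step MIR facet of $P(n,r)$ with parameter $\Delta$, and let $\tau=\lceil r/\Delta\rceil$. If $\hat b>(\tau-1)\Delta/n$ and $\hat b\ne r/n$, then some two-step MIR function $g^{b,\alpha^*}$ dominates $h/h(b)$.*

**Proof.** All breakpoints of $g^{r/n,\Delta/n}$ are multiples of $1/n$, so $h=g^{r/n,\Delta/n}$. Apply Theorem 4 with $\hat b$ in place of $b$. ∎

If $r/2<\Delta<\min\{r,n/2\}$, then $(r/n,\Delta/n)$ is admissible of order 2, and the conditions on $b$ become $\hat b>\Delta/n$ and $\hat b\neq r/n$. Corollary 6 thus contains [3, Theorem 16], without its hypothesis $\hat b/2<r/n$.

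As an illustration, take $h=g^{0.6,\,0.4}$ and $b=0.7$. Here $\tau=2$ and $\delta=1/3$, so the bases are $[0,1/2]$ and $[1/3,1]$. The tents of $h/h(b)$ have slopes $5$ and $-10/3$. The tents of $G_b=g^{0.7,\,0.425}$ stand on the same bases and have slopes $30/11$ and $-10/3$.

### 3.2 Probabilistic dominance

For arbitrary facets, [3, Theorem 14] gives a weaker form of dominance. The proof below is a condensed version of the reflection argument given there, and we claim no new idea in it. It uses the theorem of Gomory and Johnson [5] that the template function of a non-trivial facet is sub-additive, that is, $h(u)+h(v)\ge h(u+v)$ for all real $u,v$.

**Theorem 7** *Let $h$ be the template function of a non-trivial facet of $P(n,r)$. If $nb\notin Z$ and $h(b)>0$, then $f^b$ dominates $h/h(b)$ in a probabilistic sense.*

**Proof.** Take $0<b<1$ and work modulo 1. Put $D=h/h(b)-f^b$ and $N=\{v:D(v)<0\}$. Sub-additivity and the identity $f^b(v)+f^b(b-v)=1$ give $D(v)+D(b-v)\ge0$. Hence $D>0$ on the set $b-N$, which has the same measure as $N$. It remains to find an interval disjoint from $b-N$ on which $D>0$.

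For every positive integer $m$ and for $v\in\{b/m,\ (b-1)/m\}$, sub-additivity gives $h(v)/h(b)\ge1/m=f^b(v)$. As $D(0)=0$ and $D$ is linear on each side of $0$ near $0$, we get $D\ge0$ near $0$. So $b-N$ misses a neighborhood of $b$.

Since $nb\notin Z$, the function $h$ is linear near $b$, whereas $f^b$ has a peak at $b$. Thus $D(b-\varepsilon)+D(b+\varepsilon)>2D(b)=0$ for all small $\varepsilon>0$. By continuity, $D>0$ on some interval in that neighborhood. ∎

## 4 Concluding Remarks

Both pointwise dominance theorems of [3] are instances of inequality (5), with one tent and with two tents respectively. The proof is constructive. Solving (4) for the new right-hand side gives the parameter in Theorem 4 as

$$\alpha^*=\alpha+(b-c)\,\frac{1/\tau-\alpha}{1-c},$$

whichever side of $c$ the number $b$ lies on.

The argument needs $b$ to lie in the last tooth, and Theorem 4 makes no claim when $b\le(\tau-1)\alpha$. The corollaries also rely on all breakpoints being multiples of $1/n$. As in [3], we do not obtain pointwise dominance for $t$-scaled MIR facets in which $t$ does not divide $n$.
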